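# EFFECTIVE-RESISTANCE EXPLORATION LEARNS A FAIR FLOW IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The effective-resistance (ER) bonus of Monte-Carlo graph search favors actions whose successors have few pooled visits. It looks one step ahead and never enters a value backup. We ask where such a rule sends the search. The answer is the *fair flow*, which spreads the mass of each layer over the next so as to maximize the sum of logarithms. Suppose decisions and chance moves occur at separate nodes. With a tuning that does not depend on the graph, maximum-entropy search with the ER bonus follows this flow after polynomially many simulations, whatever the rewards. Its errors add across layers and do not multiply. When the moves commute, the fair flow gives every node inverse-polynomial mass. This yields an exponential planning advantage from shared successor counts. The advantage is lost if the local and successor terms have equal weight. When the actions themselves are stochastic, no algorithm can learn the fair flow in polynomial time on all instances. Finally, we solve the greedy form of the rule on Pascal's triangle: it covers depth $H$ in $(1+o(1))H^2/\pi$ simulations, where action counts need $2^H$.

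## 1 INTRODUCTION

Monte-Carlo graph search merges paths that reach the same state (Leurent & Maillard, 2020; Tran et al., 2026). Anonymous (2026) uses the merged counts for exploration, through a bonus motivated by effective resistance. That work shows that the bonus preserves fixed-horizon convergence rates. Its convergence proofs treat the bonus as a perturbation, and it leaves open whether shared-successor exploration gives any planning advantage.

We begin with a more basic question: *when the successor term drives selection, how are the simulations distributed over the graph?* On a tree with deterministic moves, a successor count is just an action count. On a graph, parents react to one another through their common children. Each layer then acts as a load balancer whose input is the fluctuating output of the layer above. An analysis that loses a constant factor per layer gives an exponential bound, which is no better than the bound for random actions.

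We show that there is no such loss. Our main results concern the algorithm GS-MENTS-ER of Anonymous (2026), with no change other than the choice of its parameters.

1. **The flow selected by the bonus.** The successor term has a unique equilibrium visit distribution, the fair flow. It is uniform on every layer whenever some policy achieves this. With $K$ commuting moves, it gives every depth-$h$ node mass at least $1/\binom{h+K-1}{K-1}$.
2. **Polynomial-time tracking.** On every layered graph with separate decision and chance nodes, the average relative entropy between a simulation's position at any depth and the fair flow is $\widetilde O(n^{-1/3})$. The constant is linear in the number of nodes and quadratic in the horizon. It involves no action gaps or minimum probabilities.
3. **An exponential planning advantage.** For a fixed number of commuting moves, the search solves every goal problem in polynomial time. Without the successor term it needs order $2^H$ simulations on one such problem. Exponential time is also needed when the two ER coefficients are equal.
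4. **A barrier and an exact solution.** With stochastic actions, any algorithm can need $(6/5)^H$ simulations to learn the fair flow. On Pascal's triangle, the cover times of the greedy successor rule are exactly the Tchoukaillon numbers.

## 2 SHARED COUNTS AND THE SEARCH RULE

The state–depth graph has layers $\mathcal N_0=\{s_0\},\mathcal N_1,\dots,\mathcal N_H$ and $N$ nodes, all reachable. An internal node $v$ has between one and $K$ actions, where $K\ge2$. We write $K_v$ for their number and $P(w\mid v,a)$ for the transition probabilities. Rewards and terminal evaluations lie in $[0,1]$ and may be random. The discount is $\gamma\in(0,1]$. A *decision node* has $K_v\ge2$, and a *chance node* has $K_v=1$.

**Assumption 1** (Separate chance nodes)**.** *At a decision node $v$, each action $a$ has a single successor $w(v,a)$. Transitions at chance nodes are arbitrary.*

This covers deterministic planning and models written with post-decision states. Section 4.3 shows that the assumption cannot be dropped.

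**The algorithm.** Each simulation runs to depth $H$ and then updates its own path in reverse order. Let $T_v$ and $T_{v,a}$ count completed visits and selections, and let $T_v(n)$ be the count after $n$ simulations. The estimate $\widehat Q_{v,a}$ averages the targets $R+\gamma\widehat V_w$ recorded at past selections, each using the child's freshly updated value. Internal values are $\widehat V_v=\tau\log\sum_a e^{\widehat Q_{v,a}/\tau}$ for a temperature $\tau>0$. Terminal values are sample means.

At a decision node, the ER bonus takes the form
$$B_{v,a}=\frac{c_2}{T_{v,a}}+\frac{c_3}{T_{w(v,a)}},\qquad c_2,c_3\ge0. \tag{1}$$
A node first tries each action once in a fixed order, after which it is *initialized*. At visit $k>K_v$ it selects $a$ with probability
$$(1-\lambda_{v,k})\frac{e^{(\widehat Q_{v,a}+B_{v,a})/\tau}}{\sum_b e^{(\widehat Q_{v,b}+B_{v,b})/\tau}}+\frac{\lambda_{v,k}}{K_v},\qquad \lambda_{v,k}=\min\Big\{1,\frac{\epsilon_\lambda K_v}{\log(2+k)}\Big\}. \tag{2}$$

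At remaining depth $d$, initial action estimates may be anywhere in $[0,\,d+1+(d-1)\tau\log K]$. This includes the initializations allowed by Anonymous (2026). By induction on $d$, the estimates stay in these intervals. Hence all of them lie in $[0,D]$, where we set
$$D=H+1+H\tau\log K,\qquad \Phi=\frac{D+c_2}{\tau},\qquad \kappa=\frac{c_3}{\tau}.$$

Let $v_{t,h}$ be the depth-$h$ node of simulation $t$. Write $\mu_{t,h}$ for its conditional law given the first $t-1$ simulations.

## 3 THE FAIR FLOW

A policy $q$ sends a distribution $\mu$ on $\mathcal N_h$ to the distribution
$$(\mu P^q)(w)=\sum_{v,a}\mu(v)\,q(a\mid v)\,P(w\mid v,a)$$
on $\mathcal N_{h+1}$. The following definition does not require Assumption 1.

**Definition 1** (Fair flow)**.** Let $\mu_0^*$ be the point mass at $s_0$. Given $\mu_h^*$, let $\mu^*_{h+1}$ maximize $\sum_{w\in\mathcal N_{h+1}}\log y(w)$ over all $y=\mu_h^*P^q$. We write $\mu^*(v)=\mu_h^*(v)$ for $v\in\mathcal N_h$.

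If the counts are $T_w=n\mu(w)$ and the empirical transitions are exact, the successor term of the ER bonus equals $c_3g_\mu(v,a)/n$, where
$$g_\mu(v,a)=\sum_w\frac{P(w\mid v,a)}{\mu(w)}.$$

**Proposition 1** (Equilibrium of the successor term)**.** *The fair flow is unique and positive. A policy with positive visit probabilities $\mu$ uses only actions maximizing $g_\mu(v,\cdot)$ if and only if $\mu=\mu^*$.*

Each layer is optimized without regard to later ones. The flow can therefore have exponentially small entries, as it does on unbalanced trees. The next result gives two forms of sharing that prevent this. We say that a problem has *$K$ commuting moves* if its actions are deterministic maps $f_1,\dots,f_K$, available at every state, with $f_a\circ f_b=f_b\circ f_a$.

**Proposition 2** (Mass of the fair flow)**.**

(i) *If some policy visits every layer uniformly, then $\mu^*(v)=1/|\mathcal N_h|$ on each $\mathcal N_h$. For deterministic transitions, such a policy exists exactly when the graph has the normalized matching property: every $A\subseteq\mathcal N_h$ with $h<H$ has at least $|A|\,|\mathcal N_{h+1}|/|\mathcal N_h|$ children.*

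(ii) *With $K$ commuting moves, every $v\in\mathcal N_h$ satisfies*
$$\mu^*(v)\ge\binom{h+K-1}{K-1}^{-1}.$$

Part (ii) permits any further coincidences between move sequences, such as cancellation or an absorbing failure state. If there are none, the binomial coefficient equals $|\mathcal N_h|$ and the bound is attained. On that same graph, uniformly random actions give some nodes mass $K^{-h}$. Both propositions are proved in Appendix A.

## 4 GUARANTEES

### 4.1 TRACKING THE FAIR FLOW

**Theorem 1** (Polynomial-time tracking)**.** *Under Assumption 1, run GS-MENTS-ER with $c_3>0$ for $n$ simulations, and put $\Lambda=3+\log n$. For $\delta\in(0,1)$, with probability at least $1-\delta$, every $h\le H$ satisfies*
$$\frac1n\sum_{t=1}^n\mathrm{KL}(\mu_{t,h}\,\|\,\mu_h^*)\le\frac{KN(\sqrt{2\kappa}+2\Lambda)}{n}+HK\Lambda\Big(\frac{\Phi n}{\kappa}+\epsilon_\lambda\Big)+N\Lambda\sqrt{\frac{\log(H/\delta)}{2n}}. \tag{3}$$

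The first term pays for initialization and small counts. The second pays for the value estimates, the local bonus and the uniform mixture. For small $\epsilon_\lambda$, the search thus follows the fair flow throughout the window $\sqrt\kappa\ll n\ll\kappa$, up to polynomial factors. A budget $n$ is placed in this window by choosing
$$c_3=\tau n^{4/3},\qquad 0<\epsilon_\lambda\le n^{-1/3}. \tag{4}$$
These parameters remain fixed during the run.

**Corollary 1** (Visit frequencies and coverage)**.** *Under Assumption 1 and the tuning (4), let*
$$\varepsilon_n=K\Lambda\Big(H\Phi+4N+N\sqrt{\log(2N/\delta)}\Big)\,n^{-1/3}.$$
*With probability at least $1-\delta$, every node satisfies*
$$\Big|\frac{T_v(n)}n-\mu^*(v)\Big|\le2\sqrt{\varepsilon_n\,\mu^*(v)}+2\varepsilon_n .$$
*On this event, every node with $\mu^*(v)\ge8\varepsilon_n$ has been visited.*

The proof, in Appendix B, regards each parent's softmax distribution as a forecast of the next node. The forecast is scored on *every* simulation, including those that pass through other parents. A soft-minimum potential bounds its total score by roughly the count of its least-visited child, for every order of arrivals. After weighting by the fair flow, these scores sum to at most about $n$ in each layer. By the log-sum inequality, only the excess over $n$ is added to the relative entropy inherited from the layer above.

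### 4.2 A PLANNING ADVANTAGE

A *goal problem* has deterministic transitions, exactly $K$ actions at each internal node, zero rewards and $\gamma=1$. Its terminal values are exact and belong to $\{0,1\}$. At least one terminal node has value 1, and such nodes are the *goals*.

In this subsection, action estimates at remaining depth $d$ start at $(d-1)\tau\log K$. This is their regularized value when no goal exists, so it favors no action. The *greedy path* starts at the root and always takes an action maximizing $\widehat Q$.

**Theorem 2** (Polynomial planning with the successor term)**.** *Fix $K\ge2$, $\tau>0$, $c_2\ge0$ and $\delta\in(0,1)$. There is $n_0=\widetilde O(H^{6K-3})$ such that the following holds for every goal problem with $K$ commuting moves and every $n\ge n_0$. With probability at least $1-\delta$, GS-MENTS-ER with the tuning (4) visits every node, and its greedy path ends at a goal. For goal problems with the normalized matching property, the same holds with $n_0$ polynomial in $N$ and $K$.*

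For comparison, consider *Pascal's triangle*. It has two moves, $\mathsf L$ and $\mathsf R$, and the node $(h,k)$ records that $k$ of the first $h$ moves were $\mathsf R$. The move $\mathsf L$ is tried first and wins ties. The only goal is $(H,H)$. Until that goal is reached, the greedy root action is $\mathsf L$, which forfeits the entire return.

**Theorem 3** (Exponential time without a dominant successor term)**.** *On Pascal's triangle with $H\ge2$, let $p_n$ be the probability that GS-MENTS-ER reaches the goal within $n$ simulations. For all $\tau$ and $\epsilon_\lambda$:*

(i) *if $c_3=0$, then $p_n\le n2^{-H}$;*

(ii) *if $c_2\ge\theta(c_2+c_3)$ for some $\theta\in(0,1/2]$, then $p_n\le nH\,2^{-\theta H/2}$.*

On this problem the successor term therefore reduces the required budget from $\Omega(2^H)$ to $\widetilde O(H^9)$. This establishes, for action recommendation, the planning advantage left open by Anonymous (2026).

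Part (ii) also constrains the tuning. Polynomial time requires $c_2/c_3=O(\log H/H)$. The ER configurations reported in that work all have $c_2=c_3$, for which $p_n\le nH2^{-H/4}$ however large the common coefficient is.

### 4.3 STOCHASTIC ACTIONS

When actions have several successors, rarely visited successors can decide where the bulk of the mass goes. A layer can then amplify a small imbalance in its input.

**Theorem 4** (A barrier beyond Assumption 1)**.** *For every odd $H$, there are two models on the same nodes, with $K=2$ and at most 34 nodes per layer, and a terminal node $u$ with the following property. Suppose a procedure estimates $\mu^*(u)$ with error less than $1/8$, with probability at least $3/4$ in each model. Then its budget is at least $(6/5)^H$ simulations.*

A visit frequency is one such estimate. Hence no search rule satisfies a polynomial bound like Corollary 1 on all models with stochastic actions. Theorems 2–4 are proved in Appendix C.

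## 5 AN EXACTLY SOLVABLE CASE

Theorem 1 holds on all graphs satisfying Assumption 1, and we have not optimized its exponent. An idealized rule admits an exact answer. The *greedy successor rule* always moves to the child with the fewest visits, with no forced first tries. On Pascal's triangle it breaks ties toward $\mathsf L$.

Let $\mathsf t(k)$ be the number obtained from $k$ by rounding up successively to a multiple of $k-1,k-2,\dots,1$. These are the Tchoukaillon numbers
$$1,\ 2,\ 4,\ 6,\ 10,\ 12,\ 18,\ 22,\ 30,\ 34,\ \dots$$
Erdős & Jabotinsky (1958) proved that $\mathsf t(k)=k^2/\pi+O(k^{4/3})$. Li (2026) studies a two-parameter extension.

**Theorem 5** (Cover time of Pascal's triangle)**.** *The greedy successor rule takes exactly*
$$\mathsf t(H+1)=\frac{H^2}{\pi}+O(H^{4/3})$$
*simulations to visit every node up to depth $H$. The rule that takes the least-used action, with the same tie-breaking, takes exactly $2^H$.*

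The proof, in Appendix D, shows that node $(h,k)$ ends up repeating a fixed cycle of $h+1-k$ left moves and $k+1$ right moves. Comparing pooled counts thus reproduces the transition frequencies of Pólya's urn exactly.

## 6 RELATED WORK AND SCOPE

**Graph search.** The bonus and algorithm studied here are due to Anonymous (2026), building on Tran et al. (2026), Xiao et al. (2019) and Dam et al. (2021). The concentration constants in Anonymous (2026) grow exponentially with depth and do not improve with the ER coefficients. Our bounds concern where simulations go, are polynomial in depth, and depend on the successor term being present.

**Fair flows and load balancing.** The one-layer objective in Definition 1 is proportional fairness (Kelly, 1997). For deterministic transitions, its maximizer is the lexicographically optimal flow of Megiddo (1974) and Fujishige (1980). The closest convergence results we know concern one layer with fixed supplies. They interpret repeated least-loaded assignment as a Frank–Wolfe method (Danisch et al., 2017; Harb et al., 2023). Agrawal et al. (2018) analyze a related proportional allocation rule. Under adversarial arrival orders, greedy assignment can lose a logarithmic factor in a single layer (Azar et al., 1995). Soft-minimum potentials and the log-sum inequality are standard tools. The new step is their combination into a bound that composes additively over layers which all adapt at once.

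**Local exploration rules.** Moving to the least-visited neighbor can take superpolynomial time on general graphs (Koenig et al., 2001; Akash et al., 2016). Self-repellent walks converge to a prescribed distribution when given a reversible base chain for it (Doshi et al., 2023). Liu & Brunskill (2018) give conditions under which random actions suffice. Here no target or base chain is supplied, and random actions can take exponential time.

**Propagated bonuses.** Polynomial exploration of arbitrary finite models is well known when bonuses are propagated through values (Azar et al., 2017), or when a planning oracle is used (Hazan et al., 2019). Exhaustive traversal also solves goal problems quickly. We do not improve on those methods. Our results show what a one-step bonus used only for selection achieves.

**Scope.** Theorem 2 concerns the greedy path in exact arithmetic. It does not assert that the root value is accurate at that budget. Theorem 3 uses the initialization of Section 4.2. Theorem 1 uses the randomness of the softmax rule, and we do not know whether an analogue holds for deterministic selection on all graphs.

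## 7 CONCLUSION

When its successor term dominates, the ER bonus makes maximum-entropy graph search follow the fair flow. With separate chance nodes this takes polynomial time, and with commuting moves it turns an exponential search into a polynomial one. Two conditions matter: the successor coefficient must be much larger than the local one, and stochastic actions can make the flow exponentially hard to learn.

# APPENDIX

## A STRUCTURE OF THE FAIR FLOW

*Proof of Proposition 1.* Suppose $\mu_h^*$ is positive. The feasible set in Definition 1 is compact and convex. It contains a positive vector, namely the image under uniformly random actions, because every node is reachable. Strict concavity gives a unique maximizer, which is positive.

As a function of $q$, the objective is concave on a product of simplices. At a point where $y=\mu_h^*P^q$ is positive, its derivative with respect to $q(a\mid v)$ is $\mu^*(v)g_y(v,a)$. Therefore $q$ is optimal exactly when each $q(\cdot\mid v)$ is supported on maximizers of $g_y(v,\cdot)$. Induction on $h$ gives both directions of the equivalence. □

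*Proof of Proposition 2.* (i) The uniform distribution maximizes $\sum_w\log y(w)$ over all distributions on a layer. If it is feasible from the uniform distribution on the preceding layer, it is the maximizer in Definition 1. Induction proves the first claim.

For deterministic transitions, feasibility is a transportation problem with supplies $1/|\mathcal N_h|$ and demands $1/|\mathcal N_{h+1}|$. By the max-flow min-cut theorem, it is solvable exactly under the stated condition. This equivalence is classical (Kleitman, 1974).

(ii) Let $\beta_h$ be the minimum of $\mu^*$ on $\mathcal N_h$. Let $A\subseteq\mathcal N_{h+1}$ be the set where $\beta_{h+1}$ is attained, and let $\partial A$ be its set of parents. By Proposition 1, a node sends mass only to its children of least mass. Every node of $\partial A$ thus sends all its mass to $A$, so
$$\beta_{h+1}|A|=\mu^*(\partial A)\ge\beta_h|\partial A|. \tag{5}$$

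To bound $|\partial A|$ we use least representatives, a device going back to Macaulay and used for sumsets by Nathanson & Ruzsa (2002). By commutativity, the node reached by a move sequence depends only on its vector of move counts $\mathbf k\in\mathbb Z_{\ge0}^K$. Call the lexicographically least vector reaching a node its *code*.

If $\mathbf k$ is a code and $k_a\ge1$, then $\mathbf k-e_a$ is a code. Otherwise some smaller $\mathbf j$ would reach the same node as $\mathbf k-e_a$, and then $\mathbf j+e_a<\mathbf k$ would reach the same node as $\mathbf k$.

Give weight $k_a$ to each pair $(\mathbf k,a)$ in which $\mathbf k$ is the code of a node of $A$. The total weight is $(h+1)|A|$. Assign each pair of positive weight to $\mathbf j=\mathbf k-e_a$, which is the code of a node of $\partial A$. A given $\mathbf j$ receives weight at most $\sum_a(j_a+1)=h+K$. Hence $(h+1)|A|\le(h+K)|\partial A|$.

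Together with (5), this gives $\beta_{h+1}\ge\beta_h(h+1)/(h+K)$. Multiplying from $\beta_0=1$ proves the bound. □

For an internal node, define the weight
$$\omega_v=\mu^*(v)\max_a g_{\mu^*}(v,a).$$
For all $a$ and $w$, this definition gives
$$\mu^*(v)P(w\mid v,a)/\mu^*(w)\le\omega_v. \tag{6}$$

**Lemma 1** (Weights of the fair flow)**.** *For $h<H$, we have $\sum_{v\in\mathcal N_h}\omega_v=|\mathcal N_{h+1}|$. Under Assumption 1, every $x:\mathcal N_{h+1}\to[0,\infty)$ satisfies*
$$\sum_{\substack{v\in\mathcal N_h\\ \text{decision}}}\omega_v\min_a x(w(v,a))+\sum_{\substack{v\in\mathcal N_h\\ \text{chance}}}\ \sum_w\frac{\mu^*(v)P(w\mid v)}{\mu^*(w)}\,x(w)\le\sum_w x(w). \tag{7}$$

*Proof.* Let $q^*$ be a policy realizing $\mu^*$. Since $\mu^*_{h+1}=\mu_h^*P^{q^*}$,
$$\sum_{v,a}\mu^*(v)q^*(a\mid v)\sum_w\frac{P(w\mid v,a)}{\mu^*(w)}\,x(w)=\sum_w x(w). \tag{8}$$
By Proposition 1, $q^*$ uses only maximizers of $g_{\mu^*}$. Taking $x\equiv1$ gives the identity.

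At a decision node, every action used by $q^*$ has $\mu^*(v)/\mu^*(w(v,a))=\omega_v$. That node therefore contributes $\omega_v\sum_aq^*(a\mid v)\,x(w(v,a))$ to the left side of (8), which is at least its term in (7). The chance terms in (7) and (8) agree. □

## B PROOF OF THE TRACKING THEOREM

Throughout, Assumption 1 holds and $n$ is fixed. We write $\mathbb E_{t-1}$ for expectation given the first $t-1$ simulations.

No statistic changes during the forward pass of a simulation. Conditionally on the past, simulation $t$ is thus a Markov chain, whose kernel we write as
$$P_t(v,\cdot)=(1-\lambda_t(v))\,S_t(v,\cdot)+\lambda_t(v)\,U_t(v,\cdot). \tag{9}$$
The three types of node are treated as follows.

- At an initialized decision node, $S_t$ and $U_t$ are the successor laws of the softmax and uniform parts of (2), and $\lambda_t(v)$ is the mixture weight.
- At an uninitialized decision node, $S_t=0$ and $\lambda_t(v)=1$, and $U_t$ is the successor law of the forced action.
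- At a chance node, $S_t=P(\cdot\mid v)$, $U_t=0$ and $\lambda_t(v)=0$.

### B.1 ONE PARENT

**Lemma 2** (Total forecast score)**.** *Let $v\in\mathcal N_h$ be a decision node. Put $\underline x=\min_aT_{w(v,a)}(n)$ and $\zeta=K\Lambda\Phi n/\kappa$. On every realization,*
$$\sum_{t=1}^nS_t(v,v_{t,h+1})\le(1+\zeta)\,\underline x+K\big(\sqrt{2\kappa}+\log n\big).$$

*Proof.* The summands vanish until $v$ is initialized, so consider only the later simulations. During them, every child of $v$ has a positive count. Write
$$x_a=T_{w(v,a)},\qquad \phi_a=\frac{\widehat Q_{v,a}+c_2/T_{v,a}}{\tau}\in[0,\Phi],$$
and define
$$F=\log\sum_ae^{\phi_a+\kappa/x_a},\qquad m=\kappa/F.$$
Since $F\ge\kappa/x_a$ for each $a$, we have $0<m\le\min_ax_a$.

Split the update after each simulation into a *count step*, which changes the $x_a$, followed by an *offset step*, which changes the $\phi_a$. At every intermediate stage, $m\le\underline x\le n$.

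*Step 1: Offset steps.* At the $j$-th selection of $(v,a)$, where $j\ge2$, the average $\widehat Q_{v,a}$ moves by at most $D/j$. The local bonus moves by $c_2/(j(j-1))\le c_2/j$. No other offset changes, so $F$ moves by at most $\Phi/j$. Using primes for updated values,
$$|m'-m|=\frac{mm'}{\kappa}\,|F'-F|\le\frac{n\underline x\,\Phi}{\kappa j}.$$
Summing over actions and over $2\le j\le n$, the offset steps move $m$ by at most $K\Phi n\underline x\log n/\kappa$ in total. Because $m$ starts positive and ends at most $\underline x$,
$$\sum_{\text{count steps}}(m'-m)\le\underline x\Big(1+\frac{K\Phi n\log n}{\kappa}\Big). \tag{10}$$

*Step 2: One count step.* Let $s=S_t(v,v_{t,h+1})$. If $v_{t,h+1}$ is not a child of $v$, then $s=0$ and $m'=m$. Otherwise, let $x$ be that child's count before the step, and put $\Delta=\kappa/(x(x+1))$.

The terms of $e^F$ belonging to this child make up a fraction $s$ of the sum, and each is multiplied by $e^{-\Delta}$. Hence
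$$F-F'=-\log\big(1-s(1-e^{-\Delta})\big)\ge s(1-e^{-\Delta}).$$
Since $0<F'\le F$,
$$m'-m\ge\frac{m^2}{\kappa}(F-F')\ge s\cdot\frac{m^2}{x^2}\cdot\frac{x}{x+1}\cdot\frac{1-e^{-\Delta}}{\Delta}.$$
The last three factors lie in $[0,1]$, so their product is at least one minus the sum of their deficits from one. Those deficits are at most $2(1-m/x)$, $1/(x+1)$ and $\min\{1,\Delta/2\}$. Using $s\le1$, we obtain
$$s\le(m'-m)+2s\Big(1-\frac mx\Big)+\frac1{x+1}+\min\Big\{1,\frac{\kappa}{2x^2}\Big\}. \tag{11}$$

To bound the second term, note that $s\le Ke^{\Phi+\kappa/x-F}$. Therefore
$$1-\frac mx=\frac m\kappa\Big(F-\frac\kappa x\Big)\le\frac{\underline x}{\kappa}\Big(\Phi+\log\frac Ks\Big).$$
We have $s\log(1/s)\le1/e$ and $1/e<\log K\le\Phi$. Thus $2s(1-m/x)\le6\Phi\underline x/\kappa$.

*Step 3: Summation.* There are at most $n$ count steps. Each of the at most $K$ children is incremented from any given value $x\in\{1,\dots,n-1\}$ at most once. Moreover,
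$$\sum_{x=1}^{n-1}\frac1{x+1}\le\log n,\qquad \sum_{x\ge1}\min\Big\{1,\frac\kappa{2x^2}\Big\}\le\int_0^\infty\min\Big\{1,\frac\kappa{2u^2}\Big\}\,du=\sqrt{2\kappa}.$$
Summing (11) and applying (10) bounds the total score by
$$\underline x\Big(1+\frac{(6+K\log n)\Phi n}{\kappa}\Big)+K\big(\sqrt{2\kappa}+\log n\big).$$
Finally, $6+K\log n\le K\Lambda$ because $K\ge2$. □

### B.2 ONE LAYER

Define a nonnegative kernel, which need not be stochastic, and an associated ratio:
$$\widetilde P_t=S_t+\frac{U_t}{n},\qquad X_t(w)=\frac{1}{\mu^*(w)}\sum_{v\in\mathcal N_h}\mu^*(v)\widetilde P_t(v,w)\quad(w\in\mathcal N_{h+1}).$$
By (6) and Lemma 1,
$$0\le X_t(w)\le2|\mathcal N_{h+1}|. \tag{12}$$

**Lemma 3** (Pathwise layer bound)**.** *On every realization and for every $h<H$,*
$$\sum_{t=1}^nX_t(v_{t,h+1})\le(1+\zeta)n+K|\mathcal N_{h+1}|\big(\sqrt{2\kappa}+\Lambda\big).$$

*Proof.* By (6) and Lemma 1, the kernels $U_t/n$ contribute at most $\sum_v\omega_v=|\mathcal N_{h+1}|$ over all $n$ simulations.

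Through $S_t$, a decision node contributes at most $\omega_v\sum_tS_t(v,v_{t,h+1})$, because $\mu^*(v)/\mu^*(w)\le\omega_v$ for each of its children $w$. A chance node contributes exactly
$$\sum_w\frac{\mu^*(v)P(w\mid v)}{\mu^*(w)}\,T_w(n).$$

Apply Lemma 2 to each decision node, and then apply (7) with $x(w)=T_w(n)$. These counts sum to $n$, so the main terms total at most $(1+\zeta)n$. All remaining terms total at most $|\mathcal N_{h+1}|\big(K\sqrt{2\kappa}+K\log n+1\big)$. □

**Lemma 4** (Transfer of relative entropy)**.** *Let $d_{t,h}=\mathrm{KL}(\mu_{t,h}\,\|\,\mu_h^*)$. Then*
$$d_{t,h+1}\le d_{t,h}+\mathbb E_{t-1}\big[X_t(v_{t,h+1})-1+\lambda_t(v_{t,h})\log n\big].$$

*Proof.* We use the log-sum inequality, which states that $(\sum a_i)\log(\sum a_i/\sum b_i)\le\sum a_i\log(a_i/b_i)$ for nonnegative numbers. It requires no normalization.

Fix $v$ and write $\lambda=\lambda_t(v)$. Applying the inequality to the two components of (9), and summing over $w$, gives
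$$\sum_wP_t(v,w)\log\frac{P_t(v,w)}{\widetilde P_t(v,w)}\le(1-\lambda)\log(1-\lambda)+\lambda\log(\lambda n)\le\lambda\log n.$$
Applying it next to the sum over the parents of each $w$ gives
$$\begin{aligned}
d_{t,h+1}-\mathbb E_{t-1}\log X_t(v_{t,h+1})
&=\sum_w\mu_{t,h+1}(w)\log\frac{\mu_{t,h+1}(w)}{\mu^*(w)X_t(w)}\\
&\le\sum_{v,w}\mu_{t,h}(v)P_t(v,w)\log\frac{\mu_{t,h}(v)P_t(v,w)}{\mu^*(v)\widetilde P_t(v,w)}\\
&\le d_{t,h}+\mathbb E_{t-1}[\lambda_t(v_{t,h})]\log n.
\end{aligned}$$
All terms are finite, since $\widetilde P_t$ is positive wherever $P_t$ is. The claim follows from $\log X\le X-1$. □

### B.3 SUMMING OVER DEPTH

*Proof of Theorem 1.* We have $d_{t,0}=0$. Fix $1\le h\le H$ and set
$$Z_t=\sum_{j=0}^{h-1}\big[X_t(v_{t,j+1})+\lambda_t(v_{t,j})\log n\big].$$
Iterating Lemma 4 gives $d_{t,h}\le\mathbb E_{t-1}Z_t-h$.

A node receives at most $K$ visits before it is initialized. Afterwards its mixture weight is at most $K\epsilon_\lambda$. Hence $\sum_t\lambda_t(v_{t,j})\le K|\mathcal N_j|+nK\epsilon_\lambda$ for each $j$. Combining this with Lemma 3 gives, on every realization,
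$$\sum_{t=1}^n(Z_t-h)\le H\zeta n+KN\big(\sqrt{2\kappa}+2\Lambda\big)+HK\Lambda\epsilon_\lambda n. \tag{13}$$

By (12), $0\le Z_t\le2N+H\log n\le N\Lambda$. The Azuma–Hoeffding inequality shows that, with probability at least $1-\delta/H$,
$$\sum_{t=1}^n(\mathbb E_{t-1}Z_t-Z_t)\le N\Lambda\sqrt{\tfrac n2\log(H/\delta)}.$$
Add this to (13), divide by $n$, and take a union bound over $h$. Substituting the value of $\zeta$ gives (3). □

*Proof of Corollary 1.* Apply Theorem 1 with failure probability $\delta/2$ and $\kappa=n^{4/3}$. Since $\Lambda\ge3$ and $H\le N$, the right side of (3) is at most $\varepsilon_n$.

Let $\bar\mu_h=n^{-1}\sum_t\mu_{t,h}$. Relative entropy is convex and dominates the squared Hellinger distance, so
$$\sum_{v\in\mathcal N_h}\Big(\sqrt{\bar\mu_h(v)}-\sqrt{\mu^*(v)}\Big)^2\le\mathrm{KL}(\bar\mu_h\,\|\,\mu_h^*)\le\varepsilon_n.$$
It follows that $|\bar\mu_h(v)-\mu^*(v)|\le2\sqrt{\varepsilon_n\mu^*(v)}+\varepsilon_n$.

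By Azuma–Hoeffding and a union bound, with probability at least $1-\delta/2$ all nodes satisfy
$$|T_v(n)/n-\bar\mu_h(v)|\le\sqrt{\log(4N/\delta)/(2n)}\le\varepsilon_n.$$
Adding the two bounds proves the first claim. If $\mu^*(v)\ge8\varepsilon_n$, the total error is at most $(1/\sqrt2+1/4)\mu^*(v)<\mu^*(v)$, so $T_v(n)>0$. □

## C PLANNING BOUNDS AND THE STOCHASTIC BARRIER

### C.1 GOAL PROBLEMS

**Lemma 5** (One visit to a goal suffices)**.** *In a goal problem with the initialization of Section 4.2, the greedy path ends at a goal at all times after some simulation has reached one. Before that, all action estimates at each node are equal.*

*Proof.* Let $b_d=(d-1)\tau\log K$. By induction on $d$, all targets and action estimates at remaining depth $d$ are at least $b_d$, and all node values there are at least $b_{d+1}$.

Call an action *marked* if its estimate exceeds $b_d$. Call a node marked if it is a goal or has a marked action. A node's value exceeds $b_{d+1}$ exactly when the node is marked. An action is therefore marked exactly when one of its recorded targets came from a marked child.

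Targets are never discarded, so marks are permanent and marked actions lead to marked nodes. No action is marked before a goal is reached. A simulation that reaches a goal marks its entire path, because updates run in reverse order. From then on the root is marked, and every maximizing action at a marked node is marked. The greedy path ends at a marked terminal node, which is a goal. □

*Proof of Theorem 2.* By Corollary 1 and Lemma 5, it suffices that $8\varepsilon_n\le\min_v\mu^*(v)$.

With $K$ commuting moves, $N\le\binom{H+K}{K}=O(H^K)$ and $H\Phi=O(H^2)$. Thus $\varepsilon_n=O\big(H^K\sqrt{\log(2H)}\,\Lambda n^{-1/3}\big)$. Proposition 2(ii) gives $\min_v\mu^*(v)=\Omega(H^{1-K})$. The condition therefore holds for all $n$ beyond a threshold of order $\widetilde O(H^{3(2K-1)})$.

Under normalized matching, Proposition 2(i) gives $\min_v\mu^*(v)\ge1/N$. Since $H\le N$, the threshold is polynomial in $N$ and $K$. □

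*Proof of Theorem 3.* Until the goal is reached, the run coincides with a run in which every terminal value is zero. We bound the probability of visiting $(H,H)$ in the latter run, where the action estimates cancel from (2).

Let $u_h=(h,h)$ and $n_h=T_{u_h}(n)$. The only edge into $u_{h+1}$ is the move $\mathsf R$ at $u_h$.

(i) If $c_3=0$, the choices at a node depend only on that node's own action counts. We may thus generate its whole action sequence in advance, independently of all other nodes. The sequence begins $\mathsf L,\mathsf R$, and the law of its remainder is symmetric in the two moves. So for every $j$, the expected number of $\mathsf R$ moves among its first $j$ entries is at most $j/2$.

The count $n_h$ is determined by the sequences at shallower nodes. It is therefore independent of the sequence at $u_h$, and $\mathbb E n_{h+1}\le\mathbb E n_h/2$. This gives $p_n\le\mathbb E n_H\le n2^{-H}$.

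(ii) At a fixed $u_h$, let $Y=\theta T_{\mathsf R}-T_{\mathsf L}$, where $T_{\mathsf L}$ and $T_{\mathsf R}$ are its action counts. If the node is initialized and $Y\ge0$, then
$$B_{\mathsf R}=\frac{c_2+c_3}{T_{\mathsf R}}\le\frac{c_2}{\theta T_{\mathsf R}}\le\frac{c_2}{T_{\mathsf L}}\le B_{\mathsf L},$$
so $\mathsf R$ has probability at most $1/2$. If the node is uninitialized and $Y\ge0$, then it is unvisited and its next move is $\mathsf L$.

Thus, when $Y\ge0$, a visit multiplies $2^Y$ by a factor of conditional mean at most $(\sqrt2+1/2)/2<1$. When $Y<0$, a visit increases $2^Y$ by at most $\sqrt2-1$. After $n$ simulations, $\mathbb E\,2^Y\le1+n/2\le2n$.

At that time $Y=(1+\theta)n_{h+1}-n_h$. Put $r=\lfloor H/2\rfloor$. By Markov's inequality and a union bound, outside an event of probability at most $nH2^{-\theta H/2}$,
$$(1+\theta)n_{h+1}\le n_h+\theta H/2\qquad\text{for all }h<r.$$
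Iterating from $n_0=n$ gives $n_r\le n(1+\theta)^{-r}+H/2$.

If the goal is reached, then $n_H\ge1$. Also $n_h\ge n_{h+1}+1$ for every $h<H$, because the first visit to $u_h$ goes left. Hence $n_r\ge H/2+1$. The two bounds on $n_r$ force $n\ge(1+\theta)^r\ge2^{\theta r}$.

This proves the claim for $n<2^{\theta r}$. For $n\ge2^{\theta r}$, the claimed bound is at least $H2^{-\theta/2}\ge1$ and holds trivially. □

### C.2 AMPLIFICATION BY STOCHASTIC ACTIONS

*Proof of Theorem 4.* Write $H=2k+1$. Every odd layer has two nodes, labeled $\sigma=\pm1$. Every positive even layer has two *carriers* $b_{\pm1}$ and 32 *sensors* $e_{i,\rho}$, where $1\le i\le16$ and $\rho=\pm1$. All rewards and terminal values are zero. The transitions are as follows.

- The root moves to $\sigma$ with probability $(1+\sigma x_0)/2$.
- A nonterminal node $\sigma$ has two actions, $a=\pm1$. Action $a$ leads to $b_a$ with probability $9/10$. It leads to each $e_{i,\rho}$ with probability $\frac1{320}\big(1+\rho\,\frac{3\sigma-a}{4}\big)$.
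- The carrier $b_\rho$ moves to $\rho$. Each sensor moves to $\pm1$ with equal probability.

Suppose an odd layer has masses $(1\pm x)/2$. A policy affects the next layer only through its mean action $z$, which can be any number in $[-1,1]$. The carriers receive masses $\frac9{20}(1\pm z)$. The sensors receive $(1\pm y)/320$, where $y=(3x-z)/4$. The fair flow therefore chooses $z$ to maximize the strictly concave function
$$J(z)=\log(1-z^2)+16\log(1-y^2),\qquad \tfrac12J'(z)=\frac{3x-z}{1-y^2}-\frac z{1-z^2}.$$
The next odd layer has imbalance $x'=9z/10$.

For $x>0$, put $\xi=\min\{x,1/4\}$ and $z_0=4\xi/3\le1/3$. Then
$$\tfrac12J'(z_0)\ge\frac{5\xi}3-\frac98\cdot\frac{4\xi}3=\frac\xi6>0.$$
The maximizer exceeds $z_0$, so $x'\ge\frac65\min\{x,1/4\}$.

Let $\eta=\frac14(5/6)^k$, and let $u$ be the terminal node $+1$. In the model with $x_0=\eta$, the final imbalance is at least $1/4$, so $\mu^*(u)\ge5/8$. By symmetry, the model with $x_0=-\eta$ has $\mu^*(u)\le3/8$.

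A procedure with the stated accuracy distinguishes these models with probability at least $3/4$. Its two transcript laws then have total variation distance at least $1/2$. By Pinsker's inequality, their relative entropy is at least $1/2$.

The models differ only at the root. By the chain rule, $n$ simulations produce relative entropy at most
$$n\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{2n\eta^2}{1-\eta}\le\frac n6\Big(\frac56\Big)^{2k}.$$
Thus $n\ge3(6/5)^{H-1}\ge(6/5)^H$. □

## D THE GREEDY RULE ON PASCAL'S TRIANGLE

**Lemma 6** (Alternation and periodic routing)**.** *Under the greedy successor rule, every node is visited infinitely often. For $0\le k<h$, visits to $(h,k)$ and $(h,k+1)$ alternate, beginning with $(h,k)$. If the visits to an internal node $(h,k)$ are numbered $i=0,1,2,\dots$, then visit $i$ moves left exactly when*
$$i\bmod(h+2)\le h-k. \tag{14}$$

*Proof.* The first two claims hold at $h=0$. Assume them at depth $h$, and let $[k,i]$ be the time of visit $i$ to $(h,k)$. Alternation means that
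$$[k,i]<[k+1,i]<[k,i+1]. \tag{15}$$
These times do not depend on choices made at depth $h$ or deeper. We route them by (14), and show that the result agrees with the greedy rule.

Fix $0\le k\le h$ and put $r=h-k$. Consider the first period, $0\le i\le h+1$.

- The child $(h+1,k)$ receives $[k,i]$ for $i\le r$, and $[k-1,i]$ for $i\ge r+2$.
- The child $(h+1,k+1)$ receives $[k+1,i]$ for $i\le r-1$, and $[k,i]$ for $i\ge r+1$.

When $k=0$ or $k=h$, the range belonging to the missing neighbor is empty. By (15), these arrivals occur in the order
$$\begin{gathered}[k,0]<[k+1,0]<[k,1]<\dots<[k+1,r-1]<[k,r]\\ <[k,r+1]<[k-1,r+2]<[k,r+2]<\dots<[k-1,h+1]<[k,h+1].\end{gathered}$$
Their destinations alternate, starting with child $k$ and ending with child $k+1$. The next period begins at the later time $[k,h+2]$, and every period has the same form. So both children are visited infinitely often, and their visits alternate.

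Consequently, whenever (14) sends a visit from $(h,k)$ to the left, the two children have equal counts. Whenever it sends a visit to the right, the left child is ahead by one. In both cases (14) makes the greedy choice. By induction on time, the two rules coincide on the whole layer. This proves (14) at depth $h$ and the first two claims at depth $h+1$. □

*Proof of Theorem 5.* By alternation, $(h,h)$ is the last node of its layer to be discovered. The path to $(H,H)$ passes through every $(h,h)$. The cover time is therefore the time of the first visit to $(H,H)$.

By (14), the node $(h,h)$ repeatedly sends one visit left and then $h+1$ visits right. Counting visits from one, the $j$-th visit to $(h+1,h+1)$ comes from visit number
$$j+\Big\lceil\frac j{h+1}\Big\rceil=\Big\lceil\frac{(h+2)j}{h+1}\Big\rceil$$
to $(h,h)$.

Suppose the first simulation to reach $(H,H)$ is the $j_h$-th to visit $(h,h)$. Then $j_H=1$, and $(h+1)j_h$ is the result of rounding $(h+2)j_{h+1}$ up to a multiple of $h+1$. Starting from $(H+1)j_H=H+1$, we obtain $j_0=\mathsf t(H+1)$. The asymptotic formula is the theorem of Erdős & Jabotinsky (1958).

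Under the least-used-action rule, every node alternates $\mathsf L,\mathsf R$. After $n$ simulations, each depth-$h$ node has at least $\lfloor n/2^h\rfloor$ visits, and $(h,h)$ has exactly that many. The cover time is $2^H$. □
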